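\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\vq}{\bm{q}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vv}{\bm{v}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Hierarchical Retrieval: The Geometry from a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dual encoder scores a document against a query by an inner product. In hierarchical retrieval, the documents that should score high are those reachable from the query in a directed acyclic graph. \citet{you} proved that dimension $O(s\log m)$ suffices when there are $m$ documents and each query matches at most $s$ of them. We give a proof that uses only independence and the union bound. Each document marks one random cell in every row of a grid. Each query marks the cells of its matching documents, then fills every row up to exactly $s$ marks. In this padded Bloom filter, all norms and all matching scores are known exactly, and the only estimate left is $\binom{2k}{k}8^{-k}\le 2^{-k}$. The argument proves the whole theorem, including the universal threshold and the running time. It also gives unit vectors with margin $1/(4\sqrt{s})$, which is the optimal order.
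\end{abstract}

\section{Introduction}

A \textbf{Dual Encoder (DE)} assigns a vector to each query and each document, and returns the documents whose inner product with the query is large. In \textbf{Hierarchical Retrieval (HR)}, the documents are the nodes of a directed acyclic graph (DAG), and a query should return everything reachable from its own node. For instance, the query ``espresso'' should return ``coffee'' and ``hot drinks'', while the query ``coffee'' should not return ``espresso''.

The main theorem of \citet{you} says that DEs solve HR in low dimension. Their construction draws Gaussian document vectors, sums the matching ones to form each query, and normalizes.

\paragraph{Where does the work go?}
With Gaussian sums, the norms, the matching scores and the non-matching scores all fluctuate, and each needs a concentration estimate. A classical construction with polynomials avoids randomness, but once its vectors are normalized, its margin tends to zero as the corpus grows. This raises a question:
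\begin{quote}
\centering\em
Q: Can we obtain the dimension, the normalized margin and the running time together, without concentration theorems?
\end{quote}
We can, if sums are replaced by unions of a fixed size. Our contributions are the following.

\begin{itemize}
\item \textbf{One estimate proves the theorem.} We construct binary embeddings for which the non-matching scores are the only quantities that need a bound (Theorem~\ref{thm:main}). The proof, in Appendix~\ref{app:main}, has no lemmas and cites no results.

\item \textbf{The guarantee gets slightly stronger.} The dimension loses its $1/\eps^2$ term, the time per query falls from $\tilde O(sd)$ to $O(d)$, and the normalized margin is an explicit $1/(4\sqrt s)$ (Section~\ref{sec:geometry}).
\end{itemize}

\subsection{Related Work}

\paragraph{Embeddings for sparse relevance.}
Before \citet{you}, a bound of order $s\log m$ was proved for multi-label classification by \citet{guo}, and for set membership with sums of random vectors by \citet{thomas}. Without a normalized margin, dimension $2s+1$ suffices by the polynomial argument of \citet{afr}; \citet{wang} develop this for retrieval. With a margin, one can compress a high-dimensional solution by the Johnson--Lindenstrauss (JL) lemma, in the manner of \citet{bes}. \citet{bangachev} combine JL with Maurey's lemma to serve all $s$-subsets at once with nearly optimal margin, which is a stronger existence result than the one considered here. \citet{gokhale} bound the dimension for HR by graph parameters such as treewidth.

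\paragraph{Bloom filters.}
Storing a set as the union of random patterns is the idea of the filter of \citet{bloom}, and is closely related to superimposed codes \citep{ks}. Using a separate row for each hash function is a standard variant \citep{bm}. Such filters have served as label embeddings \citep{cisse,serra} and as reachability indices \citep{su}. The closest discussion to ours is \citet[Section~3.1.5]{thomas}. They observe that a Bloom filter is a thresholded inner product, and that dimension of order $s\log(1/\delta)$ gives false positive probability $\delta$.

Neither the filter nor the binomial estimate we use is new. What we add is to pad every row to the same weight and to place the threshold a constant fraction below the maximum score. These two adjustments turn the false positive calculation into a complete proof of the HR theorem, unit vectors included.

\section{Problem Setup}
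\label{sec:setup}

\paragraph{Hierarchical Retrieval (HR).}
We use the model of \citet{you}, with queries $\cQ=\{q_1,\dots,q_n\}$ and documents $\cD=\{x_1,\dots,x_m\}$. We assume $m\ge2$, since otherwise there is nothing to separate.

\begin{definition}[Hierarchical Retrieval]\label{def:hr}
An instance of HR consists of a DAG on $\cD$ and a map $E:\cQ\to\cD$. The set $S(q_i)$ of documents \emph{matching} $q_i$ consists of $E(q_i)$ and all nodes reachable from it.
\end{definition}

Since $E(q_i)$ determines $S(q_i)$, there are at most $m$ distinct matching sets. Our proof needs no other property of the hierarchy.

\paragraph{Dual Encoders (DEs).}
Vectors $\vq_1,\dots,\vq_n,\vx_1,\dots,\vx_m\in\R^d$ \emph{solve HR with threshold $r$ and margin $\eps>0$} if, for all $i$ and $j$,
\begin{equation}\label{eq:solve}
\langle\vq_i,\vx_j\rangle\ge r+\eps \ \text{ when } x_j\in S(q_i),
\qquad
\langle\vq_i,\vx_j\rangle\le r-\eps \ \text{ when } x_j\notin S(q_i).
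\end{equation}
The threshold is universal: all queries share it. The margin is \emph{normalized} if all the vectors have unit length.

\paragraph{The guarantee to be proved.}
Suppose that $|S(q_i)|\le s$ for all $i$. Theorem~3.1 of \citet{you} states that, for every $\eps\in(0,1/2)$, condition \eqref{eq:solve} can be met in dimension
\begin{equation}\label{eq:old}
d=O\big(\max\{s\log m,\ \eps^{-2}\log m\}\big).
\end{equation}
It also states that the vectors can be constructed in time $\tilde O(md+nsd)$ with high probability. The input to the construction is the list of sets $S(q_i)$.

That statement places no condition on norms, so any positive margin can be scaled up to $\eps$. Its proof gives more. With $\gamma=10\max\{s,\eps^{-2}\}$, it produces unit vectors whose matching scores are at least $1/(3\sqrt\gamma)$ and whose other scores are at most $1/(8\sqrt\gamma)$. This is a normalized margin of $5/(48\sqrt\gamma)$, independent of $m$.\footnote{That proof sets $r=1/(4\sqrt\gamma)$ and ends by using $r/2<r-\eps$, which fails because $r<\eps$. Rescaling the queries repairs the stated theorem. Proposition~\ref{prop:limits}(a) shows that unit vectors cannot achieve every $\eps<1/2$.} We prove both the stated theorem and this normalized guarantee.

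\section{The Geometry of Binary Dual Encoders for Hierarchical Retrieval}
\label{sec:geometry}

Consider first a single row of $8s$ cells. Let each document mark one cell at random, and let each query mark $s$ cells that include those of its matching documents. A matching document always lands on a cell of the query, and any other document does so with probability $1/8$. Algorithm~\ref{alg:main} repeats this test in logarithmically many rows.

\begin{algorithm}[h]
\caption{A padded Bloom filter for Hierarchical Retrieval}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Sets $S(q_1),\dots,S(q_n)\subseteq\cD$, each of size at most $s$.
\State Let $k=\lceil 4\log_2 m\rceil$. Take a grid with $2k$ rows and $8s$ columns.
\State Each document marks one uniformly random cell in every row, all choices being independent.
\State Each query $q_i$ marks the cells of the documents in $S(q_i)$. In every row, it then adds the leftmost cells it has not yet marked, until it has exactly $s$ marks in that row.
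\State \textbf{Output:} The indicator vectors $\vq_i,\vx_j\in\{0,1\}^{16sk}$ of the cells marked by $q_i$ and by $x_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Take an instance of HR with $|S(q_i)|\le s$ for all $i$, and let $d=16s\lceil4\log_2m\rceil$. Algorithm~\ref{alg:main} outputs vectors in $\{0,1\}^d$ in time $O((m+n)d)$. With probability at least $1-m^{-2}$, both of the following hold.
\begin{itemize}
\item[(a)] The vectors solve HR with threshold $3k/2$ and margin $\eps$, for every $\eps\in(0,1/2)$.
\item[(b)] Scaled to unit length, they solve HR with threshold $\frac{3}{4\sqrt s}$ and margin $\frac{1}{4\sqrt s}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $d=O(s\log m)$ satisfies \eqref{eq:old}, part~(a) gives the stated theorem of \citet{you}. Since $1/(4\sqrt s)>5/(48\sqrt\gamma)$, part~(b) gives the normalized guarantee of their proof.

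For the stated theorem alone, even less is needed. Use $k$ rows of $2s$ cells and skip the padding. A matching document scores $k$, while a non-matching one scores $k$ with probability at most $2^{-k}$, and otherwise at most $k-1$. So $r=k-1/2$ works with probability at least $1-m^22^{-k}$.

The next proposition shows what can be expected of unit vectors. It is not used in proving Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{itemize}
\item[(a)] For every $s\ge2$ there is an instance of HR, with all matching sets of size $s$, on which the normalized margin is at most $1/\sqrt{s-1}$ in every dimension.
\item[(b)] For every $m\ge2$ there is an instance of HR, with $m$ documents and all matching sets of size $1$, on which normalized margin $\eps$ in $\R^d$ requires $m\le(1+1/\eps)^d$.
\end{itemize}
\end{proposition}

Thus the margin in Theorem~\ref{thm:main}(b) has the optimal order in $s$, and a normalized margin independent of $m$ forces the dimension to grow at least logarithmically in $m$. Both parts are HR versions of known facts about top-$s$ retrieval. See \citet{wang} and \citet{bangachev} for sharp forms of (a), and \citet{weller} for the packing argument in (b). Appendix~\ref{app:limits} has the short proofs.

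\paragraph{Comparing Theorem~\ref{thm:main} with Prior Work.}
Table~\ref{tab:compare} lists the arguments known to us. Each earlier one that reaches a normalized margin of order $1/\sqrt s$ rests on a concentration theorem, directly or through JL. Each must also bound the error on matching pairs and deal with norms that vary. In Algorithm~\ref{alg:main}, taking unions removes the first task and padding removes the second. The remaining event is bounded by counting subsets of rows.

\begin{table}[h]
\centering\small
\caption{Routes to the HR theorem.}\label{tab:compare}
\begin{tabular}{p{3.7cm}p{3.6cm}p{3.9cm}p{3.2cm}}
\toprule
\textbf{Construction} & \textbf{Results invoked} & \textbf{Quantities estimated} & \textbf{Normalized margin}\\
\midrule
Gaussian sums \newline \citep{you} & $\chi^2$ tails, Gaussian stability and tails & Norms, matching and non-matching scores & $\Omega(1/\sqrt s)$\\ \addlinespace
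Sums of sign vectors \newline \citep{thomas} & Sub-Gaussian tails & Matching and non-matching scores & Needs a further step for query norms\\ \addlinespace
Random projection \newline \citep{bes} & JL lemma & Norms, matching and non-matching scores & $\Omega(1/\sqrt s)$ after renormalizing\\ \addlinespace
Polynomials \newline \citep{afr} & None & None & Tends to $0$ as $m\to\infty$\\ \addlinespace
\textbf{Algorithm~\ref{alg:main}} & None & Non-matching scores & $1/(4\sqrt s)$\\
\bottomrule
\end{tabular}
\end{table}

The polynomial argument needs a separate comment. It takes $\vx_j=(1,j,\dots,j^{2s})$ and lets $\vq_i$ list the coefficients of $-\prod_{x_l\in S(q_i)}(t-l)^2$. Matching scores are then $0$ and the others are at most $-1$. If norms are unrestricted and arithmetic on $\Theta(s\log m)$-bit integers has unit cost, this proves the stated theorem deterministically and in smaller dimension. We do not claim to be shorter than it for that purpose.

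It cannot, however, recover the normalized guarantee of \citet{you}. By Proposition~\ref{prop:limits}(b), any construction in dimension $2s+1$ has worst-case normalized margin at most $1/(m^{1/(2s+1)}-1)$. For fixed $s$ this tends to zero, whatever evaluation points or polynomial basis are chosen. Our claim to a simpler proof concerns the full guarantee of Section~\ref{sec:setup}.

\section{Conclusion}

The feasibility of dual encoders for hierarchical retrieval reduces to a false positive calculation for a Bloom filter. Once every row of the filter is padded to the same weight, that one calculation gives dimension $O(s\log m)$, a universal threshold and a normalized margin of optimal order. The embeddings are built in time linear in their total size.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
The score $\langle\vq_i,\vx_j\rangle$ counts the rows in which the cell of $x_j$ is also marked by $q_i$. Call these rows \emph{hits}. If $x_j\in S(q_i)$, every row is a hit and the score is $2k$.

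If $x_j\notin S(q_i)$, fix the cells of all the other documents. This fixes $\vq_i$. The rows are now hits independently, each with probability $s/(8s)=1/8$. A score of at least $k$ requires some set of $k$ rows to be all hits, so
\[
\Pr\big[\langle\vq_i,\vx_j\rangle\ge k\big]\ \le\ \binom{2k}{k}8^{-k}\ \le\ 4^k\,8^{-k}\ =\ 2^{-k}\ \le\ m^{-4}.
\]
Queries with the same $E(q_i)$ have the same matching set and the same vector, so there are at most $m^2$ such events. Hence, with probability at least $1-m^{-2}$, all non-matching scores are below $k$.

In that case \eqref{eq:solve} holds with threshold $3k/2$ and margin $k/2\ge1/2$, which proves (a). Every $\vx_j$ has exactly $2k$ ones and every $\vq_i$ has exactly $2ks$ ones. Normalizing therefore divides all scores by the same number $2k\sqrt s$, which proves (b).

Writing down a document vector takes time $O(d)$. A query marks at most $s$ given cells and scans $8s$ cells in each of $2k$ rows, which also takes time $O(d)$.\footnote{A uniform choice of column counts as one step. If only random bits are available, widen the rows to the next power of two. This at most doubles $d$, leaves the norms unchanged, and can only lower the probability of a hit.}
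\end{proof}

\section{Proof of Proposition~\ref{prop:limits}}
\label{app:limits}

\begin{proof}
(a) Let $t=s-1$. Take documents $a_1,b_1,\dots,a_t,b_t$ with no outgoing edges. For each $\sigma\in\{\pm1\}^t$, add a document $u_\sigma$ and a query $q_\sigma$ with $E(q_\sigma)=u_\sigma$. For each $l$, give $u_\sigma$ an edge to $a_l$ if $\sigma_l=1$, and to $b_l$ otherwise. Then $|S(q_\sigma)|=s$.

Suppose that unit vectors satisfy \eqref{eq:solve}, and let $\vv_l$ be the vector of $a_l$ minus the vector of $b_l$. Then $\sigma_l\langle\vq_\sigma,\vv_l\rangle\ge2\eps$ for all $\sigma$ and $l$. Summing over $l$ and applying Cauchy--Schwarz gives $\|\sum_l\sigma_l\vv_l\|_2\ge2t\eps$. Squaring and averaging over $\sigma$ cancels the cross terms, so
\[
4t^2\eps^2\ \le\ \sum_{l=1}^t\|\vv_l\|_2^2\ \le\ 4t .
\]
Hence $\eps\le1/\sqrt t$.

(b) Take the DAG with no edges, and one query $q_j$ with $E(q_j)=x_j$ for each $j$. Suppose that unit vectors satisfy \eqref{eq:solve}. For $j\ne l$ we have $\|\vx_j-\vx_l\|_2\ge\langle\vq_j,\vx_j-\vx_l\rangle\ge2\eps$. The open balls of radius $\eps$ around the $\vx_j$ are therefore disjoint, and they lie in the ball of radius $1+\eps$ around the origin. Comparing volumes gives $m\eps^d\le(1+\eps)^d$.
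\end{proof}

\end{document}
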